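# Progressive Hedging with Branch and Prune: A Singly Exponential Approximation Scheme for Bounded, Lipschitz Mixed-Integer Stochastic Convex Programs with Euclidean Adjustment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many convex subproblems are needed to approximate the global optimum of a multi-stage mixed-integer stochastic convex program. We assume that the continuous states lie in the Euclidean unit ball, that stage costs are 1-Lipschitz in the preceding state, and that each node of the scenario tree has at most $K$ listed integer decisions.

Suppose that consecutive states interact only through a convex cost on the Euclidean length of their adjustment. Then a deterministic algorithm finds a feasible policy within $\varepsilon$ per stage of the optimum using $K^{O(\varepsilon^{-10})}$ convex subproblems per node. This bound is independent of the state dimension, the number of stages and the number of scenarios. The algorithm branches at every iteration of a Progressive Hedging type method and prunes nearby iterates.

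Without the Euclidean structure, the same framework uses $K^{2^{O(1/\varepsilon)}}$ subproblems per node. The second exponential is unavoidable for methods that treat convex programs as black boxes, already when the state has two blocks with separate Euclidean adjustment costs.

**Keywords.** multi-stage mixed-integer stochastic convex programming; progressive hedging; approximation scheme; Gaussian width.

## 1. Introduction

Many planning models combine on-off decisions with continuous quantities that carry over between periods, such as production levels or asset holdings. Under uncertainty, they become multi-stage mixed-integer stochastic convex programs (MISCPs). Once the integer decisions are fixed, a convex stochastic program remains. However, the number of ways to fix them is exponential in the size of the scenario tree.

One family of global methods places scenario decomposition inside branch and bound (Carøe and Schultz, 1999; Lulli and Sen, 2004; Barnett et al., 2017). Atakan and Sen (2018) asked whether the tools of convex stochastic programming could support a general method for MISCPs. Their algorithm applies the Progressive Hedging (PH) method of Rockafellar and Wets (1991) to convex relaxations, and in their experiments it branches after a single PH iteration. Its search tree can still be exponential in the number $S$ of scenarios. For example, let each of $S$ equally likely scenarios have cost $(y_s-\frac12)^2$ with $y_s$ binary. Closing half of the gap then requires fixing $S/2$ variables along every branch.

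A second family approximates value functions (Zou et al., 2019; Zhang and Sun, 2022). Its worst-case guarantees are exponential in the state dimension. Dimension-free guarantees are known for convex problems (Lan and Zhou, 2021; Barros et al., 2026; Barros and Guigues, 2026). For two stages, Del Pia (2026) solves mixed-integer quadratic programs in polynomial time when the block size and the number of linking variables are fixed, and Dey et al. (2026) analyze random packing instances. Van Dessel and Glineur (2025) study the related problem of minimizing a sum of minima of convex functions.

These results lead to the following question:

> *Can a multi-stage MISCP be solved to a prescribed global accuracy with a number of convex subproblems per node that is independent of dimension, horizon and scenario count, and how must that number depend on the accuracy?*

Consider a scenario tree with root $o$ at stage 1 and all leaves at stage $T$. Node $v$ has parent $a(v)$, probability $p_v>0$ and conditional probability $q_v=p_v/p_{a(v)}$. We write
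$$\mathbb E_v[\,\cdot\,]=\frac1T\sum_v p_v\,[\,\cdot\,],$$
which is an expectation because $\sum_v p_v=T$.

A policy $(X,Y)$ assigns to each node a state $x_v\in\mathbb R^d$ and an integer decision $y_v\in Y_v$. Each set $Y_v$ is listed explicitly and has at most $K$ elements, where $K\ge2$. We put $x_{a(o)}=0$ and regard $y_{a(o)}$ as given. The problem is
$$J^\star=\min_{X,Y}\ J(X,Y),\qquad J(X,Y)=\mathbb E_v\big[c_v(y_{a(v)},y_v)+f_v(x_{a(v)},x_v,y_v)\big].\tag{$\mathcal P$}$$
The tables $c_v$ take arbitrary values in $\mathbb R\cup\{+\infty\}$, and we assume that $\mathcal P$ is feasible. A policy is *$\varepsilon$-optimal* if $J(X,Y)\le J^\star+\varepsilon$. Throughout, $0<\varepsilon\le\frac12$, unmarked norms are Euclidean, and $B$ is the closed unit ball. Our standing assumptions, for all $v$ and $y\in Y_v$, are the following.

**A1.** The function $f_v(x',x,y)$ is proper, closed and convex in $(x',x)$, and equals $+\infty$ when $x\notin B$.

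**A2.** For all $x',\tilde x',x$, we have $f_v(x',x,y)\le f_v(\tilde x',x,y)+\|x'-\tilde x'\|$.

Thus $x_v$ may be subject to arbitrary closed convex constraints that depend on $y_v$. Constraints linking $x_v$ to $x_{a(v)}$ must be expressed by Lipschitz penalties, as in Zhang and Sun (2022). For states of radius $R$ and Lipschitz constant $L$, the error per stage becomes $\varepsilon LR$ after rescaling.

Our main result concerns *Euclidean adjustment costs*.

**A3.** The stage costs have the form
$$f_v(x',x,y)=h_v(x',y)+\varphi_v\big(\|x-x'-b_v(y)\|,y\big)+g_v(x,y).$$
Here $h_v(\cdot,y)$ is convex and 1-Lipschitz, $\varphi_v(\cdot,y)$ is convex, nondecreasing and 1-Lipschitz on $[0,\infty)$, $g_v(\cdot,y)$ is proper, closed and convex, and $b_v(y)\in B$.

This covers adjustment costs proportional to the Euclidean length or to its square, including costs switched on and off by integer decisions. A square can be continued linearly beyond length 3, which feasible policies never exceed. It also covers every two-stage problem satisfying A1–A2: minimize out the continuous second-stage decision and call the result $h_v$.

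Our contributions are as follows.

- Under A1–A3, we find an $\varepsilon$-optimal policy deterministically with $K^{O(\varepsilon^{-10})}$ convex subproblems per node (Theorem 3). If the data come from an $n$-state Markov chain, the total is $T(nK)^{O(\varepsilon^{-10})}$ (Corollary 1).
- For normalized smooth, strongly convex adjustment costs of fixed condition number, the exponent of $K$ is quasi-polynomial in $1/\varepsilon$ (Theorem 4). These costs need not be Euclidean.
- Under A1–A2 alone, $K^{2^{O(1/\varepsilon)}}$ subproblems per node suffice (Theorem 2).
- With $K=2$, black-box methods need $2^{\Omega(\varepsilon^{-2})}$ convex programs under A1–A3, and $2^{2^{\Omega(1/\varepsilon)}}$ under A1–A2 (Theorem 5). The latter bound uses just two blocks of variables with separate Euclidean adjustment costs.

These are worst-case complexity results, and the bounds are too large for direct practical use. We work with real arithmetic and exact subproblem solutions.

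Several ingredients have precedents. Discarding nearby states goes back to Ibarra and Kim (1975). Dimension-free schemes in clustering and learning enumerate the discrete choices of a small sample or a short iterative run (Bădoiu et al., 2002; Diakonikolas et al., 2019). On a deep tree, nested sampling makes the sample exponentially large, so enumerating its choices is doubly exponential. Cetin et al. (2025) use short runs of first-order methods to obtain horizon-independent guarantees for stochastic packing.

We avoid nested enumeration by tracking the Gaussian width of the set of all reachable iterates. This resembles the layer-by-layer bounds of Bartlett and Mendelson (2002). The central fact is that, under A3, the width grows only additively with each iteration.

In §2, we describe the convex iterations. We extend them to sets in §3 and prove the singly exponential bound in §4. The lower bounds are in §5, and §6 concludes.

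## 2. Progressive Hedging

In this section the integer policy $Y$ is fixed. Define
$$J_Y(X)=\mathbb E_v f_v(x_{a(v)},x_v,y_v),\qquad J_Y^\star=\min_X J_Y(X).$$
By A1–A2, this minimum is finite and attained.

**The Algorithm** We decompose by nodes. Node $v$ holds a vector $w_v=(w_v',w_v'')\in\mathbb R^{2d}$, consisting of a copy of its parent's state and its own state. Families $w=(w_v)$ carry the inner product $\mathbb E_v\langle w_v,\tilde w_v\rangle$, and policies $X$ carry the analogous one. The nonanticipative families form the subspace
$$\mathcal N=\{w: w_o'=0,\ \ w_v'=w_{a(v)}''\text{ for }v\ne o\}.$$
The orthogonal projection onto $\mathcal N$ is $(\Pi w)_v=(\hat x_{a(v)},\hat x_v)$. Here $\hat x_{a(o)}=0$, $\hat x_v=w_v''$ at a leaf, and at every other node
$$\hat x_v=\tfrac12w_v''+\tfrac12\sum_{u:\,a(u)=v}q_u w_u'.\tag{1}$$

Let $\operatorname{prox}_F(z)$ be the minimizer of $F+\frac12\|\cdot-z\|^2$. For a proper closed convex $F$, the maps $\operatorname{prox}_F$, $I-\operatorname{prox}_F$ and $2\operatorname{prox}_F-I$ are nonexpansive. Starting from $z^0=0$, we perform for $j=0,\dots,k-1$ the iteration
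$$w_v^j=M_v^{y_v}(z_v^j),\qquad r^j=w^j+\theta(w^j-z^j),\qquad z^{j+1}=\theta(z^j-w^j)+\Pi r^j.\tag{2}$$
The output $\bar X$ is given by $\bar x_v=\frac1k\sum_j(w_v^j)''$. We use two variants.

- The *standard variant* has $\theta=1$, $M_v^y=\operatorname{prox}_{f_v(\cdot,\cdot,y)}$ and $k=\lceil4/\varepsilon\rceil$. It is PH with unit penalty, applied to the subspace $\mathcal N$ (see also Spingarn, 1985).
- The *Euclidean variant* requires A3 and omits the multipliers. It has $\theta=0$, $\eta=\varepsilon/8$, $k=\lceil32/\varepsilon^2\rceil$ and $M_v^y=\operatorname{prox}_{\eta\Psi_v^y}\circ\operatorname{prox}_{\eta\Phi_v^y}$, where
$$\Phi_v^y(x',x)=\varphi_v(\|x-x'-b_v(y)\|,y),\qquad \Psi_v^y(x',x)=h_v(x',y)+g_v(x,y).$$

In both variants, $z^j\mapsto w^j$ and $z^j\mapsto z^{j+1}$ are nonexpansive. For the standard variant, this follows from $z^{j+1}=\frac12z^j+\frac12(2\Pi-I)(2w^j-z^j)$.

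The convergence estimates below are of a familiar type (He and Yuan, 2012; Bertsekas, 2011). We include proofs because the constants must not depend on the tree. Put $F(w)=\mathbb E_v f_v(w_v',w_v'',y_v)$.

**Lemma 1.** *Under A1–A2, for every $w$ there is $\lambda\in\mathcal N^\perp$ with $\|\lambda\|^2\le2$ and $J_Y(w'')\le F(w)+\langle\lambda,w\rangle$.*

*Proof.* Use the convention $w''_{a(o)}=0$. Let $\lambda_v'$ be the unit vector along $w_v'-w_{a(v)}''$, or zero if this difference vanishes. Set $\lambda_v''=-\sum_{u:\,a(u)=v}q_u\lambda_u'$. Then $\|\lambda\|^2\le2$, and every family $\tilde w$ satisfies
$$\langle\lambda,\tilde w\rangle=\mathbb E_v\langle\lambda_v',\tilde w_v'-\tilde w_{a(v)}''\rangle .$$
Hence $\lambda\perp\mathcal N$ and $\langle\lambda,w\rangle=\mathbb E_v\|w_v'-w_{a(v)}''\|$. Now apply A2. ■

**Proposition 1.** *The standard variant under A1–A2, and the Euclidean variant under A1–A3, satisfy $J_Y(\bar X)\le J_Y^\star+\varepsilon/2$.*

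*Proof.* Let $w^\star\in\mathcal N$ correspond to a minimizer of $J_Y$. Then $F(w^\star)=J_Y^\star$ and $\|w^\star\|^2\le2$.

For the standard variant, put $\hat w^j=\Pi z^j$ and $\lambda^j=\hat w^j-z^j\in\mathcal N^\perp$. By (2),
$$w^j=\hat w^{j+1}+\lambda^{j+1}-\lambda^j,\qquad z^j-w^j=\hat w^j-\hat w^{j+1}-\lambda^{j+1}.$$
Since $z^j-w^j\in\partial F(w^j)$, every $\lambda\in\mathcal N^\perp$ satisfies
$$F(w^j)-F(w^\star)+\langle\lambda,w^j\rangle\le\langle\hat w^j-\hat w^{j+1},\hat w^{j+1}-w^\star\rangle+\langle\lambda^j-\lambda^{j+1},\lambda^{j+1}-\lambda\rangle .$$
By the inequality $2\langle a-b,b-c\rangle\le\|a-c\|^2-\|b-c\|^2$, the right-hand sides sum to at most $\frac12(\|w^\star\|^2+\|\lambda\|^2)$. Choose $\lambda$ by applying Lemma 1 to $\frac1k\sum_jw^j$. Convexity of $F$ gives $J_Y(\bar X)-J_Y^\star\le2/k\le\varepsilon/2$.

For the Euclidean variant, let $\Phi(w)=\mathbb E_v\Phi_v^{y_v}(w_v)$ and define $\Psi$ likewise. Consider one iteration
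$$\zeta=\operatorname{prox}_{\eta\Phi}(z),\qquad w=\operatorname{prox}_{\eta\Psi}(\zeta),\qquad z^+=\Pi w.$$
The optimality conditions and orthogonality give
$$\begin{aligned}2\eta(\Phi(\zeta)-\Phi(w^\star))&\le\|z-w^\star\|^2-\|\zeta-w^\star\|^2,\\ 2\eta(\Psi(w)-\Psi(w^\star))&\le\|\zeta-w^\star\|^2-\|z^+-w^\star\|^2-\|w-z^+\|^2-\|w-\zeta\|^2.\end{aligned}$$
The function $\Phi$ is $\sqrt2$-Lipschitz, so Lemma 1 yields
$$J_Y(w'')\le\Phi(\zeta)+\Psi(w)+\sqrt2\|w-\zeta\|+\sqrt2\|w-z^+\|.$$
Using $2\sqrt2\eta t-t^2\le2\eta^2$ twice, we obtain
$$2\eta\,(J_Y(w'')-J_Y^\star)\le\|z-w^\star\|^2-\|z^+-w^\star\|^2+4\eta^2.$$
Summation and convexity give $J_Y(\bar X)-J_Y^\star\le1/(\eta k)+2\eta\le\varepsilon/2$. ■

**Use of PH with Integer Decisions** When PH is used as a heuristic, each subproblem commits to its currently best integer decision. This supplies lower bounds (Gade et al., 2016), but no guarantee of near-optimality. Branch and bound obtains a guarantee by recording joint integer decisions across the whole scenario tree. We instead let each node try all of its integer decisions and record only the continuous iterates that result.

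## 3. General Framework of PH with Branch and Prune

Our framework, PH-BAP, replaces each vector in (2) by a finite set. Sums of sets are Minkowski sums. We measure a nonempty bounded set $A$ by its *Gaussian width*
$$\omega(A)=\mathbb E\sup_{x\in A}\langle G,x\rangle,$$
where $G$ is a standard Gaussian vector. The following classical facts hold in every dimension.

**Theorem 1** (see Vershynin, 2018, Chapter 7; Boucheron et al., 2013, §2.5 and Theorem 5.5).

(a) *Width is monotone, positively homogeneous, and unchanged by translations and convex hulls. Moreover, $\omega(A+A')=\omega(A\times A')=\omega(A)+\omega(A')$.*

(b) *If $M$ is nonexpansive, then $\omega(M(A))\le\omega(A)$.*

(c) *If $A_1,\dots,A_K\subseteq RB$, then $\omega(\bigcup_iA_i)\le\max_i\omega(A_i)+R\sqrt{2\ln K}$.*

(d) *If distinct points of $A$ are at least $\delta$ apart, then $\ln|A|\le C\,\omega(A)^2/\delta^2$ for an absolute constant $C$.*

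Part (b) is the Sudakov–Fernique inequality, and (d) is Sudakov's minoration. Part (c) follows from Gaussian concentration, since each supremum is an $R$-Lipschitz function of $G$.

A node may have arbitrarily many children, so we cannot list every combination in (1). The next lemma avoids this by Maurey's sampling argument (Pisier, 1981), with the pairwise independent samples of Chor and Goldreich (1989).

**Lemma 2.** *Let $A_1,\dots,A_n\subseteq RB$ be nonempty sets of at most $n_0$ points each. Let $\alpha_i\ge0$ sum to one, and let $0<\delta\le R$. One can compute deterministically a set $N=\operatorname{Net}(\sum_i\alpha_iA_i)$ such that:*

(a) *$N$ is contained in the polytope $P=\sum_i\alpha_i\operatorname{conv}A_i$;*

(b) *every point of $\sum_i\alpha_iA_i$ is within $\delta$ of $N$;*

(c) *$\omega(N)\le\max_i\omega(A_i)$ and $\ln|N|\le4C\max_i\omega(A_i)^2/\delta^2$.*

*The computation takes $\operatorname{poly}(n,d)\,(2n_0)^{O(R^2/\delta^2)}$ arithmetic operations and projections onto $P$.*

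*Proof.* Let $m=\lceil16R^2/\delta^2\rceil$, and let $Q$ be the least prime with $Q\ge\max\{m,4nR/\delta\}$. Choose a map $\iota:\mathbb Z_Q\to\{1,\dots,n\}$ that takes the value $i$ exactly $Q_i$ times, where $|Q_i-\alpha_iQ|\le1$.

For each $(\beta,\gamma)\in\mathbb Z_Q^2$, list all points of
$$\frac1m\sum_{l=1}^mA_{\iota(\beta+l\gamma)}.$$
This gives at most $Q^2n_0^m$ points. Project them onto $P$. Scan the projections, keeping a point when it is more than $\delta/2$ from every point already kept. The resulting set $N$ satisfies (a), and Theorem 1(a),(d) gives (c).

For (b), fix $x_i\in A_i$ and put $x=\sum_i\alpha_ix_i$. For uniformly random $(\beta,\gamma)$, the vectors $x_{\iota(\beta+l\gamma)}$, $l=1,\dots,m$, are pairwise independent. Their common mean is within $nR/Q\le\delta/4$ of $x$. Their average has mean squared distance at most $R^2/m\le\delta^2/16$ from that mean. Some listed point is therefore within $\delta/2$ of $x$. Projection does not increase this distance, because $x\in P$, and the scan adds at most $\delta/2$. ■

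The last step of the algorithm chooses among candidate states $\ell$ by dynamic programming. It uses the costs
$$\tilde f_v(\ell',\ell,y)=\min_x\{f_v(\ell',x,y)+\|x-\ell\|\}.\tag{3}$$

**Algorithm 1: PH-BAP**

1. *Initialization.* Choose a variant from §2 and put $\delta=\varepsilon/(4k)$. Set $Z_v^0=\{0\}$ for all $v$. The sets $N_{a(o)}$ and $L_{a(o)}$ are always $\{0\}$.
2. For $j=0,\dots,k-1$, perform each of the following steps at all nodes.
   - *Branch.* For every $z\in Z_v^j$ and $y\in Y_v$, compute $w=M_v^y(z)$ and $r=w+\theta(w-z)$. Collect the vectors $w''$, $r'$, $r''$ and $\theta(z-w)$ in sets $X_v^j$, $R_v'$, $R_v''$ and $D_v$, respectively.
   - *Average and prune.* Set $N_v=\operatorname{Net}\big(\frac12R_v''+\frac12\sum_{u:\,a(u)=v}q_uR_u'\big)$. At a leaf, set $N_v=\operatorname{Net}(R_v'')$.
   - *Update.* Set $Z_v^{j+1}=D_v+(N_{a(v)}\times N_v)$.
3. Set $L_v=\operatorname{Net}\big(\frac1k\sum_jX_v^j\big)$.
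4. By backward recursion on the tree, choose $(\ell_v,y_v)\in L_v\times Y_v$ to minimize
$$\mathbb E_v\big[c_v(y_{a(v)},y_v)+\tilde f_v(\ell_{a(v)},\ell_v,y_v)\big].$$
5. Return these $y_v$ and the corresponding minimizers $x_v$ in (3).

A *node subproblem* is one evaluation of $M_v^y$ or of (3). It involves convex minimization in at most $2d$ variables. The *remaining work* consists of arithmetic and the projections in Lemma 2, which are explicit convex quadratic programs. Notice that $L_v\subseteq B$.

We first show that one run serves all integer policies simultaneously.

**Proposition 2.** *Assume the hypotheses of Proposition 1. For every $Y\in\prod_vY_v$, with $\bar X$ the corresponding output of (2), there are $\ell_v\in L_v$ such that $\|\ell-\bar X\|\le\varepsilon/4$.*

*Proof.* We construct families $\tilde z^j$ with $\tilde z_v^j\in Z_v^j$ and $\|\tilde z^j-z^j\|\le\sqrt2j\delta$, starting from $\tilde z^0=0$.

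Given $\tilde z^j$, compute $\tilde w^j$ and $\tilde r^j$ as in (2), using $Y$. At each node, the average (1) of $\tilde r^j$ belongs to the sum that is passed to Net. Replace it by a point of $N_v$ within distance $\delta$, and use this same point at $v$ and at its children. This defines $\tilde z_v^{j+1}\in Z_v^{j+1}$. It differs from the exact update of $\tilde z^j$ by at most $\sqrt2\delta$ at each node. Nonexpansiveness completes the induction.

Consequently, $\|\tilde w^j-w^j\|\le\sqrt2j\delta$. Choose $\ell_v\in L_v$ within $\delta$ of $\frac1k\sum_j(\tilde w_v^j)''$. Then
$$\|\ell-\bar X\|\le\delta+(k-1)\delta/\sqrt2\le k\delta=\varepsilon/4.\qquad■$$

**Proposition 3.** *Under the hypotheses of Proposition 1, Algorithm 1 returns a feasible, $\varepsilon$-optimal policy.*

*Proof.* Any nonnegative numbers $e_v$ with $e_{a(o)}=0$ satisfy
$$\mathbb E_v\,e_{a(v)}\le\mathbb E_v\,e_v.\tag{4}$$
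Let $V$ be the minimum in step 4. By A2, the returned policy satisfies
$$f_v(x_{a(v)},x_v,y_v)\le f_v(\ell_{a(v)},x_v,y_v)+\|x_{a(v)}-\ell_{a(v)}\|.$$
Taking expectations and using (3) and (4) gives $J(X,Y)\le V$.

Now apply Proposition 2 to an optimal integer policy $Y^\star$, obtaining $\bar X$ and candidates $\ell_v^\star\in L_v$. We have
$$\tilde f_v(\ell^\star_{a(v)},\ell_v^\star,y_v^\star)\le f_v(\bar x_{a(v)},\bar x_v,y_v^\star)+\|\ell^\star_{a(v)}-\bar x_{a(v)}\|+\|\ell_v^\star-\bar x_v\|.$$
By (4), the Cauchy–Schwarz inequality and Proposition 1,
$$V\le J(\bar X,Y^\star)+\varepsilon/2\le J^\star+\varepsilon.\qquad■$$

It remains to bound the sizes of the sets.

**Theorem 2.** *Under A1–A2, the standard variant of Algorithm 1 returns an $\varepsilon$-optimal policy using $K^{2^{O(1/\varepsilon)}}$ node subproblems per node. The remaining work is $K^{2^{O(1/\varepsilon)}}$ times a fixed polynomial in $d$ and the number of nodes.*

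*Proof.* Let $\rho_j$ be the largest norm of a point in any $Z_v^j$, and let $\omega_j=\max_v\omega(Z_v^j)$. By A1–A2, both blocks of $M_v^y(0)$ have norm at most one. The maps $2M_v^y-I$ and $I-M_v^y$ are nonexpansive. Hence the sets $R_v'$, $R_v''$ and $D_v$ formed in iteration $j$ have radius at most $\rho_j+3$. By Theorem 1(b),(c), they have width at most
$$\omega_j+(\rho_j+3)\sqrt{2\ln K}.$$
The same bounds hold for $X_v^j$ and, by Lemma 2, for $N_v$. Therefore
$$\rho_{j+1}\le3(\rho_j+3),\qquad\omega_{j+1}\le3\big(\omega_j+(\rho_j+3)\sqrt{2\ln K}\big).$$

Since $\rho_0=\omega_0=0$, all radii are at most $2^{O(k)}$ and all widths are at most $2^{O(k)}\sqrt{\ln K}$. Every output of Net thus has at most $\bar N=K^{2^{O(k)}}$ points, and $|Z_v^j|\le(K\bar N^2)^j$. A node solves $K|Z_v^j|$ subproblems in iteration $j$ and at most $K\bar N^2$ in step 4. Since $k=O(1/\varepsilon)$, these counts and Lemma 2 give both bounds. Proposition 3 gives the accuracy. ■

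## 4. PH-BAP for Programs with Adjustment Costs

The second exponential in Theorem 2 comes from multiplying the width by a constant at each iteration. Under A3, information passes between stages only through convex combinations, which do not have this effect.

**Lemma 3.** *Under A3, let $\zeta=\operatorname{prox}_{\eta\Phi_v^y}(z)$ and $b=b_v(y)$. Then $\zeta'$ lies on the segment $[z',z''-b]$, and $\zeta''$ lies on the segment $[z'',z'+b]$.*

*Proof.* The function $\Phi_v^y$ is unchanged when both arguments are shifted by the same vector. Hence $\zeta'+\zeta''=z'+z''$, and we may write $\zeta=(z'+e,z''-e)$. With $\Delta=z''-z'-b$, the vector $e$ is the unique minimizer of
$$\eta\,\varphi_v(\|\Delta-2e\|,y)+\|e\|^2.$$
Projecting $e$ onto the segment $[0,\Delta/2]$ increases neither $\|e\|$ nor $\|\Delta-2e\|$. Since $\varphi_v$ is nondecreasing, $e$ already lies on this segment. ■

We can now prove the main result.

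**Theorem 3.** *Under A1–A3, the Euclidean variant of Algorithm 1 returns an $\varepsilon$-optimal policy using $K^{O(\varepsilon^{-10})}$ node subproblems per node. The lists $L_v$ obey the same bound. The remaining work is $K^{O(\varepsilon^{-16})}$ times a fixed polynomial in $d$ and the number of nodes. All implied constants are absolute.*

*Proof.* Since $\theta=0$, we have $Z_v^j=N_{a(v)}^j\times N_v^j$. Here $N_v^0=\{0\}$, and $N_v^{j+1}$ is the net formed in iteration $j$. We claim that
$$N_v^j\subseteq2B,\qquad\omega(N_v^j)\le\omega_j:=6j\sqrt{2\ln K}.\tag{5}$$
This holds for $j=0$. Assume it holds for $j$.

The proximal map of an $\eta$-Lipschitz convex function moves a point by at most $\eta$. Applying this to the first block in each of the two proximal steps gives $\|w'\|\le2+2\eta\le3$. By A1, $w''\in B$. The average (1) therefore has norm at most 2, and Lemma 2(a) gives $N_v^{j+1}\subseteq2B$.

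For the width, first fix $y$ and put $b=b_v(y)$. By Lemma 3, as $z$ ranges over $Z_v^j$,
$$\zeta'\in\operatorname{conv}\big(N_{a(v)}^j\cup(N_v^j-b)\big),\qquad\zeta''\in\operatorname{conv}\big(N_v^j\cup(N_{a(v)}^j+b)\big).$$
All these sets lie in $3B$. By Theorem 1(a),(c), each convex hull has width at most $\omega_j+3\sqrt{2\ln2}$.

The second proximal step acts separately on the two blocks:
$$w'=\operatorname{prox}_{\eta h_v(\cdot,y)}(\zeta'),\qquad w''=\operatorname{prox}_{\eta g_v(\cdot,y)}(\zeta'').$$
By Theorem 1(b), it increases neither width. Taking the union over $y$ adds at most $3\sqrt{2\ln K}$. Thus $R_v'$ and $R_v''=X_v^j$ have width at most $\omega_{j+1}$. By Lemma 2(c), so does $N_v^{j+1}$. This proves (5).

Every set passed to Net, including in step 3, therefore has width at most $6k\sqrt{2\ln K}$. Every output has at most $\bar N$ points, where
$$\ln\bar N=O(k^2\delta^{-2}\ln K)=O(\varepsilon^{-10}\ln K).$$
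A node solves at most $(k+1)K\bar N^2$ subproblems. In Lemma 2 we may take $n_0=K\bar N^2$ and $R=3$, so that $R^2/\delta^2=O(\varepsilon^{-6})$. This bounds the remaining work. Proposition 3 gives the accuracy. ■

The algorithm need not enumerate a tree that is generated by a small stochastic model.

**Corollary 1.** *Assume A1–A3. Suppose the tree consists of the histories of an $n$-state Markov chain, and the data at a node depend only on its stage and current chain state. Then an $\varepsilon$-optimal policy can be computed, as a table of decision rules, with $T(nK)^{O(\varepsilon^{-10})}$ node subproblems in total.*

*Proof.* Order the children of each node by chain state. We claim that $Z_v^j$ depends only on the stage and the last $j+1$ chain states. If this holds for $j$, the same information determines $N_v$ in iteration $j$, and one earlier chain state determines $N_{a(v)}$ as well. The claim follows by induction.

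Hence $L_v$ depends only on the stage and the last $k$ chain states. By backward induction, so does the cost-to-go table of step 4. There are at most $Tn^{k+1}$ distinct computations involving a node and its parent, and Theorem 3 applies to each. ■

Theorem 3 can also be applied repeatedly to adjustment costs that favor different directions at different nodes. An example is a quadratic cost with a scenario-dependent matrix. For the next result, we replace A1–A3 by the following assumption.

**A4.** We have $f_v(x',x,y)=h_v(x',y)+\psi_v(x-x',y)+g_v(x,y)$, where $h_v$ and $g_v$ are as in A3 and $\operatorname{dom}g_v(\cdot,y)\subseteq B$. Each $\psi_v(\cdot,y)$ is $(1/\kappa)$-strongly convex with a 1-Lipschitz gradient, and $\|\nabla\psi_v(0,y)\|\le1$.

**Theorem 4.** *Under A4, an $\varepsilon$-optimal policy can be computed deterministically with*
$$K^{(\kappa/\varepsilon)^{O(\kappa\log(1/\varepsilon))}}$$
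*node subproblems and evaluations of $\psi_v$ and $\nabla\psi_v$ per node.*

*Proof.* Suppress $v$ and $y$. For a center $\Delta\in2B$, define
$$\psi^\Delta(e)=\psi(\Delta)+\langle\nabla\psi(\Delta),e-\Delta\rangle+\tfrac12\|e-\Delta\|^2.$$
Smoothness and convexity give
$$\psi(e)\le\psi^\Delta(e)\le\psi(e)+\tfrac12\|e-\Delta\|^2.\tag{6}$$

Given finite sets $U_v\subseteq2B$, let $\mathcal P(U)$ be the problem with discrete decisions $(y,\Delta)\in Y_v\times U_v$ and with $\psi^\Delta$ in place of $\psi$. Up to a constant, $\psi^\Delta(e)=\frac12\|e-b\|^2$, where $b=\Delta-\nabla\psi(\Delta)$ has norm at most 5. Feasible policies have $\|e-b\|\le7$, so we may continue the square linearly beyond 7. After states and costs are rescaled by absolute constants, $\mathcal P(U)$ satisfies A1–A3.

Start with $U_v^0=\{0\}$. Run the Euclidean variant on $\mathcal P(U^i)$ with accuracy $\varepsilon'$. In the original units, its lists lie in $B$. Put $U_v^{i+1}=L_v-L_{a(v)}$.

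Fix an optimal policy $(X^\star,Y^\star)$ of $\mathcal P$. Let $J^\star+e_i$ be the least cost in $\mathcal P(U^i)$ among policies that use $Y^\star$. By (6), $e_0\le2$. Apply Propositions 1 and 2 to $Y^\star$ together with the centers that attain $e_i$. Using (6), we obtain $\bar X$ and $\ell_v\in L_v$ with
$$J(\bar X,Y^\star)\le J^\star+e_i+O(\varepsilon'),\qquad\|\ell-\bar X\|=O(\varepsilon').$$

Write $(\mathcal DX)_v=x_v-x_{a(v)}$, so that $\|\mathcal DX\|\le2\|X\|$ by (4). Put $t=1/(4\kappa)$ and $E=\|\mathcal D(X^\star-\bar X)\|$. In $\mathcal P(U^{i+1})$, use the decisions $Y^\star$, the states $(1-t)\bar X+tX^\star$ and the centers $\mathcal D\ell$. By strong convexity and (6), the cost is at most
$$(1-t)J(\bar X,Y^\star)+tJ^\star-\frac{t(1-t)}{2\kappa}E^2+t^2E^2+\|\mathcal D(\bar X-\ell)\|^2.$$
The combined coefficient of $E^2$ is nonpositive. Thus $e_{i+1}\le(1-t)e_i+O(\varepsilon')$.

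Take $\varepsilon'$ to be a sufficiently small constant multiple of $\varepsilon/\kappa$. Then $e_i\le\varepsilon/2$ for some prescribed $i=O(\kappa\log(1/\varepsilon))$. By (6), the policy returned for $\mathcal P(U^i)$ is $\varepsilon$-optimal for $\mathcal P$. By Theorem 3, each round multiplies our bound on the logarithm of the number of discrete decisions by $O((\kappa/\varepsilon)^{10})$. The stated count follows. ■

## 5. Lower Bounds

We allow a competing method to know all the data except a compact convex set $\mathcal C$ that constrains the first-stage state. A *query* submits any closed convex function $H$, possibly extended-valued. The answer is a minimizer of $H$ over $\mathcal C$, together with the normal cone of $\mathcal C$ there, or a report that $H=+\infty$ on $\mathcal C$. The method must succeed whichever minimizers are returned, and all other computation is free.

After the other variables are minimized out, one query can represent an entire convex stochastic program. In particular, it can represent a nodal relaxation of Atakan and Sen (2018).

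The next lemma adapts a standard argument from the oracle complexity of norm maximization (see Brieden et al., 2001).

**Lemma 4.** *Let $\sigma$ be uniform on $\{\pm S^{-1/2}\}^S$, and let $\mathcal C_\sigma=\operatorname{conv}(\frac12B\cup\{\sigma\})\subseteq\mathbb R^S$. There is a valid rule for answering queries under which any randomized method making at most $Q$ queries outputs a point of $\mathcal C_\sigma\setminus\frac12B$ with probability at most $(2Q+1)e^{-S/8}$.*

*Proof.* Call a unit vector $e$ *revealing* if $\langle e,\sigma\rangle\ge\frac12$. By Hoeffding's inequality, a fixed unit vector is revealing with probability at most $e^{-S/8}$.

Fix an answering rule for the set $\frac12B$, and give its answer for $\mathcal C_\sigma$ whenever that answer is valid. Fix the method's random choices, and consider its run on $\frac12B$.

For a query $H$ with optimal value $\gamma\in\mathbb R\cup\{+\infty\}$, the convex set $\{H<\gamma\}$ misses $\frac12B$. It therefore lies in a halfspace $\{\langle e,\cdot\rangle\ge\frac12\}$ with $\|e\|=1$. Unless $e$ is revealing, this halfspace meets $\mathcal C_\sigma$ only at $e/2\in\frac12B$. The reported minimizer $x$, or the report of infeasibility, then remains valid. The normal cone also remains the same, unless $\|x\|=\frac12$ and $2x$ is revealing.

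Finally, an output $x\notin\frac12B$ can belong to $\mathcal C_\sigma$ only if $x/\|x\|$ is revealing. Success thus requires one of at most $2Q+1$ fixed unit vectors to be revealing. ■

We next build a tree in which the binary decisions at exponentially many leaves all affect the first stage.

Take a complete binary tree with $T\ge2$ stages, $q_v=\frac12$ and $S=2^{T-1}$ leaves. The state has two blocks in $\mathbb R^S$, with coordinates indexed by the leaves. At odd stages, call the first block $x^{\rm in}$ and the second $x^{\rm out}$. At even stages, exchange the names. Let $P_v$ be the projection onto the $p_vS$ coordinates of the leaves in the subtree of $v$. Given a nonempty compact convex set $\mathcal C\subseteq\frac12B$, define the data as follows.

- The root has cost zero and constraints $x_o^{\rm in}=0$ and $x_o^{\rm out}\in\mathcal C$.
- Every other node has cost $\|x_v^{\rm in}-x_{a(v)}^{\rm out}\|$ and constraints $x_v\in B$ and $x_v^{\rm out}=\sqrt2P_vx_v^{\rm in}$.
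- Leaf $s$ has the additional cost $-\frac12y_s(x_s^{\rm out})_s$, where $y_s\in\{-1,1\}$.

These *two-block instances* satisfy A1–A2 with $K=2$. They differ from A3 only in that each stage charges for the Euclidean adjustment of one block.

**Lemma 5.** *Every feasible policy with $x_o^{\rm out}=\xi$ satisfies $TJ(X,Y)\ge-\|\xi\|_1/(2\sqrt S)$. Equality is attainable for every $\xi\in\mathcal C$ with $\|\xi\|_\infty\le1/(2\sqrt S)$.*

*Proof.* With sums over the nodes of stage $t$, put
$$\beta_t=S^{-1/2}\sum_v\sqrt{p_v}\,\|x_v^{\rm out}\|_1,\qquad\alpha_t=\sum_vp_v\|x_v^{\rm in}-x_{a(v)}^{\rm out}\|.$$
For $v\ne o$, we have $p_{a(v)}=2p_v$, and the Cauchy–Schwarz inequality gives
$$\sqrt{p_v}\,\|x_v^{\rm out}\|_1\le\sqrt{p_{a(v)}}\,\|P_vx_{a(v)}^{\rm out}\|_1+\sqrt{2p_v}\sqrt{p_vS}\,\|x_v^{\rm in}-x_{a(v)}^{\rm out}\|.$$
Siblings use disjoint coordinates, so $\beta_t\le\beta_{t-1}+\sqrt2\alpha_t$. The additional leaf costs have expectation at least $-\beta_T/2$. Hence
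$$TJ(X,Y)\ge\sum_{t=2}^T\alpha_t-\frac{\beta_T}2\ge-\frac{\beta_1}2=-\frac{\|\xi\|_1}{2\sqrt S}.$$

For equality, set $x_v^{\rm out}=P_v\xi/\sqrt{p_v}$ and $x_v^{\rm in}=x_{a(v)}^{\rm out}$, and choose $y_s$ with $y_s\xi_s=|\xi_s|$. Each block has norm at most $\frac12$, so this policy is feasible. ■

**Theorem 5.** *Let $K=2$ and let $\varepsilon$ be sufficiently small. Consider randomized methods, in the query model above, that return an $\varepsilon$-optimal policy with probability at least $\frac12$.*

(a) *On two-stage instances satisfying A1–A3, such a method needs $2^{\Omega(\varepsilon^{-2})}$ queries in the worst case.*

(b) *On two-block instances, which satisfy A1–A2, it needs $2^{2^{\Omega(1/\varepsilon)}}$ queries in the worst case.*

*Proof.* For (a), take $S=\lfloor1/(25\varepsilon^2)\rfloor$ equally likely scenarios and $d=S$. Require $x_o\in\mathcal C_\sigma$ at zero cost. Give scenario $s$ the state 0 and the cost $-y_s(x_o)_s$, with $y_s\in\{-1,1\}$.

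The choice $x_o=\sigma$ achieves $J=-1/(2\sqrt S)$. Every policy with $x_o\in\frac12B$ has $J\ge-1/(4\sqrt S)$. The difference exceeds $\varepsilon$, so Lemma 4 gives $2Q+1\ge\frac12e^{S/8}$.

For (b), take $T=\lfloor1/(9\varepsilon)\rfloor$ and $\mathcal C=\frac12\mathcal C_\sigma$. By Lemma 5, the choice $\xi=\sigma/2$ achieves $J=-1/(4T)$. Every policy with $\xi\in\frac14B$ has $J\ge-1/(8T)$. Again the difference exceeds $\varepsilon$. Lemma 4 gives the same bound on $Q$, now with $S=2^{T-1}$. ■

The second exponential also persists for explicitly given data, under a standard complexity assumption.

**Proposition 4.** *Consider two-block instances in which $\mathcal C$ is an explicit linear image of a cube, with coefficients in $\mathbb Q(\sqrt2)$. Unless the Exponential Time Hypothesis fails, no deterministic algorithm approximates $J^\star$ within $\varepsilon$ in time $2^{2^{o(1/\varepsilon)}}$ times a polynomial in the input size.*

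*Proof.* For some $\gamma>0$, it is NP-hard to approximate the maximum cut of an $n$-vertex cubic graph within $\gamma n$ (Alimonti and Kann, 2000). Add isolated vertices until the number of vertices is a power of two, $S\le2n$. Let $A$ be the signed edge-vertex incidence matrix, and take
$$\mathcal C=\{A^\top u/(6\sqrt S):\|u\|_\infty\le1\}.$$
Every $\xi\in\mathcal C$ has $\|\xi\|_\infty\le1/(2\sqrt S)$. By Lemma 5,
$$TJ^\star=-\frac1{12S}\max_{y\in\{\pm1\}^S}\|Ay\|_1=-\frac{\operatorname{maxcut}}{6S}.$$
Accuracy $\varepsilon=\gamma/(12T)$ is therefore NP-hard to achieve. Since $T=O(\log n)$, the stated running time would solve an NP-hard problem in time $2^{n^{o(1)}}$. ■

## 6. Conclusion

For MISCPs with bounded states and Lipschitz dependence on the preceding state, PH can branch at every iteration while keeping lists whose size is independent of dimension, horizon and scenario count. The dependence on accuracy is governed by how the stages are linked. With one Euclidean adjustment cost, the worst-case number of convex subproblems is exponential in a polynomial of $1/\varepsilon$. With two separately charged blocks, it is doubly exponential.

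We have not determined the best power of $1/\varepsilon$ in the Euclidean case, which lies between 2 and 10. We also do not know whether the exponent in Theorem 4 can be made polynomial for fixed $\kappa$.
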